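# A Short Convergence Proof for Stochastic Reward Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Mustafin, Pakharev, Olshevsky and Paschalidis showed that Stochastic Reward Balancing finds an $\epsilon$-optimal policy of a discounted Markov Decision Process (MDP) with $m$ actions from $\tilde O(m(1-\gamma)^{-4}\epsilon^{-2})$ samples. Their proof follows the $Q$-values of every policy through a sequence of random MDPs. We give a shorter proof, with the same batch size, in which none of these MDPs is evaluated. The rewards stored by the algorithm estimate the advantages of a single vector in the original MDP, and a telescoping sum turns this into a bound on the output policy. The only concentration result we quote is Hoeffding's lemma.

## 1 INTRODUCTION

A *Markov Decision Process (MDP)* is usually solved by improving an estimate of its values. *Reward Balancing*, proposed by Mustafin, Pakharev, Olshevsky and Paschalidis (2025), hereafter MPOP, changes the rewards until it suffices to take the largest reward in each state. Their main result, Theorem 4.6, says that this still works when the transition probabilities are replaced by samples.

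The difficulty is that a sampled update does not produce an equivalent MDP, so a policy that is good for the final rewards need not be good for the initial ones. MPOP handle this by computing how the $Q$-values of each policy drift during the run and comparing the drifts of every two policies.

In this paper we show that this computation can be avoided. We read the stored rewards as estimates of advantages in the original MDP, so there is no guarantee to transfer from one MDP to another.

### 1.1 Related work

The algorithm and the theorem are due to MPOP. We keep two of their ideas, proving both in full: the largest rewards of the states decay geometrically, and the sampling errors add up to a martingale. MPOP also use the sum of the reward shifts, in their Appendices C.4 and C.5, to compare their method with Value Iteration. Baroncini et al. (2026) study reward balancing as a control problem and give normalization and fluctuation bounds for sampled models.

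Our Lemma 3.1 is a form of the classical Bellman residual bound for greedy policies (Williams and Baird, 1994). The identity behind it is that of reward shaping (Ng et al., 1999) and of the performance difference lemma (Kakade and Langford, 2002). Our exponential moment calculation is the standard one of Hoeffding (1963) and Azuma (1967).

Estimating an expected value by adding up sampled increments is known as recursive variance reduction. Jin et al. (2024) combine it with truncated value iteration. Lee et al. (2025) combine it with anchored iteration, and their plan of concentration followed by a residual bound is the closest to ours. Those results concern other algorithms, as do the optimal $(1-\gamma)^{-3}$ bounds for model-based planning (see Zurek and Chen, 2026).

### 1.2 Main Contributions

- We prove the convergence theorem for Stochastic Reward Balancing from one telescoping sum (Section 3), one induction and one exponential moment (Section 4.1). The tools are standard. The contribution is a route through them that needs no $Q$-values, matrix inverses or comparison of drifts.
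- We obtain the guarantee at which the proof of MPOP arrives, with the same parameters and slightly better accuracy. Their printed statement differs from that guarantee in three places, and we show that it needs correction in each (Appendix A).
- The same telescoping sum gives their convergence theorems for known MDPs (Theorem 4.1).

## 2 Basic MDP setting

There is a finite set of states $\mathcal S$, a set $\mathcal A$ of $m$ actions, and a discount factor $\gamma\in(0,1)$. An action $a$ belongs to one state $\mathrm{st}(a)$, pays a known reward $r_0(a)$, and leads to a state drawn from $P(\cdot\mid a)$. Every state has at least one action. For $v\in\mathbb R^{\mathcal S}$ we write $(Pv)(a)=\sum_s P(s\mid a)v(s)$.

A policy $\pi$ selects one action in each state, and $a\in\pi$ means that $a$ is selected. If $s_0=s,a_0,s_1,a_1,\dots$ is a trajectory of $\pi$, then
$$V^\pi(s)=\mathbb E\sum_{i\ge0}\gamma^i r_0(a_i).$$
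Let $V^*(s)=\max_\pi V^\pi(s)$. A policy is $\epsilon$-*optimal* if $\|V^*-V^\pi\|_\infty<\epsilon$. Throughout the paper, values refer to the rewards $r_0$.

**Note.** Subtracting a constant from all rewards does not change $V^*-V^\pi$. As in MPOP, we therefore assume $\max_a r_0(a)=0$ and put
$$r_{\max}=-\min_s\ \max_{a:\,\mathrm{st}(a)=s}r_0(a).$$
If $r_{\max}=0$, the algorithms below never change the rewards and return a policy of value zero, which is optimal. We assume $r_{\max}>0$.

## 3 ADVANTAGES IN ACTION SPACE

The **advantage** of an action $a$ with respect to a vector $v\in\mathbb R^{\mathcal S}$ is
$$\mathrm{adv}(a,v)=r_0(a)-v(\mathrm{st}(a))+\gamma(Pv)(a).\tag{1}$$
In the geometry of MPOP, $v$ is a hyperplane and (1) is the height of $a$ above it. A policy is nearly optimal if no action lies far above some hyperplane and none of the policy's own actions lies far below it.

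**Lemma 3.1.** *Suppose that $\mathrm{adv}(a,v)\le x$ for all $a\in\mathcal A$ and $\mathrm{adv}(a,v)\ge-y$ for all $a\in\pi$. Then $\|V^*-V^\pi\|_\infty\le(x+y)/(1-\gamma)$.*

*Proof.* Along a trajectory of any policy $\sigma$ started at $s$,
$$\mathbb E\sum_{i\ge0}\gamma^i\,\mathrm{adv}(a_i,v)=\mathbb E\sum_{i\ge0}\gamma^i\big(r_0(a_i)-v(s_i)+\gamma v(s_{i+1})\big)=V^\sigma(s)-v(s).$$
Hence $V^*\le v+x/(1-\gamma)$ and $V^\pi\ge v-y/(1-\gamma)$. ∎

## 4 REWARD BALANCING ALGORITHMS

A reward balancing algorithm produces vectors $r_0,r_1,\ldots\in\mathbb R^{\mathcal A}$. Write
$$R_t(s)=\max_{a:\,\mathrm{st}(a)=s}r_t(a),$$
and let $\pi_t$ be any policy attaining these maxima.

We first record the result for known $P$, which the main theorem does not use. Let $p_a=P(\mathrm{st}(a)\mid a)$. *Safe Reward Balancing (RB-S)* is the iteration
$$r_{t+1}(a)=r_t(a)-D_t(\mathrm{st}(a))+\gamma(PD_t)(a),\qquad D_t(s)=\max_{a:\,\mathrm{st}(a)=s}\frac{r_t(a)}{1-\gamma p_a}.\tag{2}$$

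**Theorem 4.1** (MPOP, Theorems 4.3 and 4.4). *Put $\alpha=\max_a\frac{\gamma-\gamma p_a}{1-\gamma p_a}$, $\beta=\max_a\gamma p_a$ and $l=\max_a(1-\gamma p_a)$. Then RB-S satisfies*
$$\|V^*-V^{\pi_t}\|_\infty\le\frac{\alpha^t\,l\,r_{\max}}{(1-\beta)(1-\gamma)}.$$
*If the states fall into classes $1,\dots,C$ so that each action leads only to its own state or to lower classes, then $\pi_C$ is optimal.*

*Proof.* See Appendix B. ∎

### 4.1 MDPs with unknown dynamics

Now suppose that $P$ can only be sampled. At step $t$ we draw, for each action $a$, a fresh batch of $k$ independent states from $P(\cdot\mid a)$. Let $(P_tv)(a)$ be the average of $v$ over this batch. *Stochastic Reward Balancing* is the iteration
$$r_{t+1}(a)=r_t(a)-R_t(\mathrm{st}(a))+\gamma(P_tR_t)(a).\tag{3}$$

**Theorem 4.2** (MPOP, Theorem 4.6, corrected). *Let $\epsilon>0$, $\tau\in[0,1)$ and*
$$k\ge\frac{4r_{\max}^2\log\frac{2m}{1-\tau}}{\epsilon^2(1-\gamma)^3(1+\gamma)}.\tag{4}$$
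*For every $t\ge0$, with probability at least $\tau$,*
$$\|V^*-V^{\pi_t}\|_\infty\le\frac{\epsilon}{\sqrt2}+\frac{\gamma^t r_{\max}}{1-\gamma}.\tag{5}$$
*In particular, with probability at least $\tau$:*

*(a) $\pi_t$ is $2\epsilon$-optimal if $t\ge\frac1{1-\gamma}\log\frac{r_{\max}}{\epsilon(1-\gamma)}$;*

*(b) $\pi_t$ is $\epsilon$-optimal if $t\ge\frac1{1-\gamma}\log\frac{4r_{\max}}{\epsilon(1-\gamma)}$.*

*Proof.* **The maxima decay.** Whatever the samples are,
$$-\gamma^j r_{\max}\le R_j\le0\qquad\text{for all }j.\tag{6}$$
This holds for $j=0$. Assume it for $j$. In (3), the difference $r_j(a)-R_j(\mathrm{st}(a))$ has maximum zero in each state, and the remaining term lies in $[-\gamma^{j+1}r_{\max},0]$. This gives (6) for $j+1$.

**The rewards estimate advantages.** Let $v_j=R_0+\dots+R_{j-1}$, with $v_0=0$. Fix an action $a$ and put $Z_j=r_j(a)-\mathrm{adv}(a,v_j)$. By (1) and (3),
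$$Z_0=0,\qquad Z_{j+1}-Z_j=\gamma(P_jR_j)(a)-\gamma(PR_j)(a).$$
Given the samples drawn before step $j$, this increment is a sum of $k$ independent centered variables. By (6), each lies in an interval of length at most $\gamma^jr_{\max}/k$.

Hoeffding's lemma (Hoeffding, 1963) states that a centered variable $X$ lying in an interval of length $b$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2b^2/8}$ for all real $\lambda$. Hence $\mathbb Ee^{\lambda Z_{j+1}}\le e^{\lambda^2\gamma^{2j}r_{\max}^2/(8k)}\,\mathbb Ee^{\lambda Z_j}$, and so
$$\mathbb Ee^{\lambda Z_t}\le e^{\lambda^2c/8},\qquad c=\frac{r_{\max}^2}{k(1-\gamma^2)}.$$
Put $x=\epsilon(1-\gamma)/\sqrt8$. Markov's inequality with $\lambda=\pm4x/c$, followed by (4), gives
$$\Pr(|Z_t|\ge x)\le2e^{-2x^2/c}\le\frac{1-\tau}{m}.$$
Thus, with probability at least $\tau$,
$$|r_t(a)-\mathrm{adv}(a,v_t)|\le x\qquad\text{for all }m\text{ actions}.\tag{7}$$

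**Conclusion.** By (6), $r_t(a)\le0$ for all $a$, and $r_t(a)\ge-\gamma^tr_{\max}$ for $a\in\pi_t$. On the event (7), Lemma 3.1 therefore applies to $v_t$ and $\pi_t$ with $y=x+\gamma^tr_{\max}$, and it gives (5). Parts (a) and (b) follow from $\gamma^t\le e^{-(1-\gamma)t}$ and $1/\sqrt2+1/4<1$. ∎

Part (a) is the guarantee reached in Appendix B.4 of MPOP. Part (b) gives the accuracy they announce, with the same $k$ and $\log 4/(1-\gamma)$ more steps. Their two complexity corollaries follow.

**Corollary 4.3.** *For $\epsilon\le r_{\max}/(1-\gamma)$, an $\epsilon$-optimal policy is obtained with probability at least $\tau$ from*
$$O\!\left(\frac{m\,r_{\max}^2}{\epsilon^2(1-\gamma)^4}\,\log\frac{2m}{1-\tau}\,\log\frac{4r_{\max}}{\epsilon(1-\gamma)}\right)$$
*samples. With $K\le k$ workers, each draws an $O(1/K)$ fraction of the samples, and $\tilde O(1/(1-\gamma))$ rounds of communication suffice.*

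*Proof.* Take the least integers $k$ and $t$ allowed by (4) and (b). Both lower bounds exceed $1$, so rounding costs a constant factor. The algorithm draws $mkt$ samples. The workers split each batch and pool their sums once per step. ∎

We can now compare the two proofs. Inequality (6) corresponds to Propositions B.2 and B.3 of MPOP, and $Z_t$ is the martingale of their Proposition B.4. From there, MPOP proceed as follows:

1. They attach to each policy an action-to-action matrix $P_\pi$ and derive a recursion for $Q_t^\pi=(I-\gamma P_\pi)^{-1}r_t$.
2. They factor $P_\pi$ to show that one term of this recursion does not depend on $\pi$.
3. They bound the difference between the drifts $Q_0^\pi-Q_t^\pi$ of any two policies through a difference of matrix inverses (Lemma B.5).
4. They show that $\pi_t$ is nearly optimal for $r_t$ and carry this back to $r_0$, using a further bound on sub-Gaussian maxima (Proposition B.6).

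Once $Z_t$ is identified as the error of an advantage estimate, a union bound and the one-line identity in Lemma 3.1 replace all four stages. That lemma is deterministic, so it does not matter that $v_t$ and $\pi_t$ depend on the samples.

## 5 CONCLUSION

Stochastic Reward Balancing keeps a running estimate of the height of every action above one hyperplane. The update drives the largest estimated height in each state to zero, and the sampling errors shrink at the same geometric rate. These two facts suffice to certify the output policy directly in the original MDP.

## A ADDITIONAL REMARKS ON THE STATEMENT

This appendix is not needed for the proof of Theorem 4.2. It explains why the theorem cannot be stated exactly as printed in MPOP.

The printed statement assumes (4) and
$$t\ge\frac1{1-\gamma}\log\frac1{\epsilon(1-\gamma)},\tag{8}$$
and asserts $\epsilon$-optimality with probability $1-\tau$. The proof in MPOP instead reaches accuracy $2\epsilon$ with probability $\tau$, and has $r_{\max}$ inside the logarithm. We treat these three differences in turn.

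### A.1 The accuracy

Even when $r_{\max}=1$, either the accuracy or the number of steps must be adjusted, as in parts (a) and (b) of Theorem 4.2.

**Proposition A.1.** *Fix $\epsilon>0$, $\tau\in[0,1)$ and an integer $N\ge1$. Let $k$ and $t$ be the least integers satisfying (4) and (8), and sample different actions independently. There are five-state MDPs with $r_{\max}=1$, indexed by $\gamma$ near $1$, for which*
$$\limsup_{\gamma\to1}\ \Pr(\pi_t\text{ is }\epsilon\text{-optimal})\le2^{-N}.$$

*Proof.* Write $H=1/(1-\gamma)$, so that $t=\lceil H\log(H/\epsilon)\rceil\ge1$ for large $H$. For $\eta>0$, consider the following MDP, which has $m=N+6$ and $r_{\max}=1$.

| State | Action | Reward | Next state |
|---|---|---|---|
| $o$ | $a$ | $0$ | $z$ |
| $o$ | $b$ | $-\gamma(1-\gamma^{t+1})H$ | $g$ |
| $g$ | single action | $0$ | $g$ |
| $z$ | $c_0$ | $-1$ | $w$ |
| $z$ | $c_1,\dots,c_N$ | $-1-\gamma(\frac12+\eta)$ | $u$ or $w$, equally likely |
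| $u$ | single action | $0$ | $z$ |
| $w$ | single action | $-1$ | $z$ |

We have $R_j(g)=0$ for all $j$, and $R_j(z)\ge-\gamma^j$ by (6). Summing (3) gives
$$r_t(a)-r_t(b)\ge\gamma(1-\gamma^{t+1})H-\gamma(1-\gamma^t)H>0,$$
so $\pi_t$ always selects $a$.

For $j\ge1$ we have $R_j(u)=R_j(w)=\gamma R_{j-1}(z)$. Thus only step $0$ changes the differences between the rewards at $z$. If $f_i$ is the fraction of the step-$0$ samples of $c_i$ that equal $u$, then
$$r_t(c_i)-r_t(c_0)=\gamma\left(f_i-\tfrac12-\eta\right),\qquad i=1,\dots,N.$$
Suppose that some $f_i$ exceeds $\frac12+\eta$. Then $\pi_t$ selects one of $c_1,\dots,c_N$, and
$$V^{\pi_t}(z)=-\frac{1+\gamma+\gamma\eta}{1-\gamma^2}=-H-\frac{\gamma\eta H}{1+\gamma}.\tag{9}$$
Since $V^*(o)\ge r_0(b)$ and $V^{\pi_t}(o)=\gamma V^{\pi_t}(z)$,
$$V^*(o)-V^{\pi_t}(o)\ge\gamma^{t+2}H+\frac{\gamma^2\eta H}{1+\gamma}.$$

Take $\eta=H^{-7/4}$ and let $H\to\infty$. Because $\log\gamma=-1/H+O(H^{-2})$, the first term is $\epsilon-O(H^{-1}\log H)$. The second is asymptotic to $\frac12H^{-3/4}$, so the sum eventually exceeds $\epsilon$.

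Finally, $k=\Theta(H^3)$, so $\eta\sqrt k\to0$. By the central limit theorem and independence, the probability that no $f_i$ exceeds $\frac12+\eta$ tends to $2^{-N}$. ∎

For $0<\tau<1$ and large $N$, the bound $2^{-N}$ is below both $\tau$ and $1-\tau$. The printed statement therefore fails under either reading of the probability.

### A.2 The probability

At $\tau=0$, the printed statement promises success with probability one from a finite batch. In the MDP above, take $\eta=1/4$ and $H$ large. The event $f_1=1$ has positive probability. On this event, (9) and $V^*(z)=-H$ show that the loss at $z$ exceeds $\epsilon$ after any positive number of steps. For $\tau\ge1/2$, our success probability $\tau$ is at least the printed one.

### A.3 The scale of the rewards

Multiply $r_0$ and $\epsilon$ by the same large constant. Condition (4), the policies $\pi_t$ and the set of $\epsilon$-optimal policies are unchanged, but (8) now permits $t=0$. The printed statement would then make the myopic policy $\pi_0$ $\epsilon$-optimal in every MDP and for every $\epsilon$, which is false. The number of steps must therefore depend on $r_{\max}$.

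## B PROOF OF THEOREM 4.1

Let $s=\mathrm{st}(a)$ and $d_a=1-\gamma p_a$. Dividing (2) by $d_a$ gives
$$\frac{r_{t+1}(a)}{d_a}=\left[\frac{r_t(a)}{d_a}-D_t(s)\right]+\sum_{s'\ne s}\frac{\gamma P(s'\mid a)}{d_a}\,D_t(s').\tag{10}$$
The bracket has maximum zero in each state. The weights in the sum are nonnegative and total at most $\alpha$. Since $-r_{\max}/(1-\beta)\le D_0\le0$, induction gives
$$-\frac{\alpha^tr_{\max}}{1-\beta}\le D_t\le0.$$
It follows that $r_t\le0$. The action attaining $D_t(s)$ has reward $d_aD_t(s)\ge lD_t(s)$, so $R_t\ge lD_t$.

Summing (2) shows that $r_t(a)=\mathrm{adv}(a,D_0+\dots+D_{t-1})$. Lemma 3.1 with $x=0$ and $y=l\|D_t\|_\infty$ now proves the first claim.

For the second claim, (10) shows by induction that $D_t$ vanishes on the classes $1,\dots,t$. Hence $D_C=0$, and Lemma 3.1 applies with $x=y=0$. ∎
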